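# THE GAP TO THE DETERMINISTIC BOUND IN NETWORK YIELD MANAGEMENT: A TWO-POINT CRITERION

Claude

*Autonomous unpublished manuscript*

A firm prices products that draw on common perishable resources. Demand is a controlled Poisson process that may vary arbitrarily over time, revenue rates are concave, and prices are bounded. Gallego and van Ryzin showed that a deterministic problem bounds the optimal expected revenue to within $O(\sqrt k)$ at scale $k$. We show that the size of this gap is governed, instance by instance, by a modulus $\omega(\delta)$ defined from the deterministic problem alone. The modulus measures how much demand risk a single fair-coin revision of the bid prices can expose while raising the dual bound by at most $\delta$. Suppose the variance of sales satisfies a stability condition, which is automatic when markets are independent. If $\omega(\delta)=\delta^{\gamma+o(1)}$ with $\gamma<1/2$, the gap is $k^{\alpha+o(1)}$ with $\alpha=(1-2\gamma)/(2-2\gamma)$. If $\gamma\ge1/2$, it is at most $k^{o(1)}$. A policy that revises its price path $O(\log k)$ times attains the exponent. No nondegeneracy, smoothness or stationarity is required. Without the stability condition, we give a necessary and sufficient condition for the gap to be of order $\sqrt k$.

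---

Most network yield management systems rest on a deterministic model. The model supplies prices and bid prices, and its value is the benchmark against which policies are scored. When a policy falls short of that benchmark, either the policy is poor or the benchmark is out of reach. Gallego and van Ryzin (1997) met this ambiguity in their first example. Fixed prices fell 3.68% short of the bound, and the analysis could not say how much of the difference was recoverable.

Their theory caps the shortfall at the square root of the sales volume. Later work identified classes of problems in which the unavoidable part is bounded, logarithmic, or as large as that cap. Each class has its own hypotheses and its own proof. What has been missing is a single rule that reads the order of the unavoidable loss from the data of the problem, in a model with time-varying demand, price constraints and an arbitrary network. This paper gives such a rule, together with a policy that meets it.

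## 1. MODEL DESCRIPTION AND APPLICATIONS

A firm holds stocks of $m$ resources and sells $n$ products until a deadline. Its prices determine the intensities of demand. We write $J^*$ for the optimal expected revenue and $J^d$ for the optimal revenue when demand equals its mean. Our subject is the *gap* $G=J^d-J^*$, the part of the benchmark that no policy can earn.

The model covers continuous pricing, discrete fare classes, and accept/reject control with any bounded distribution of fares. It allows a sale to be supplied in several ways, as in routing and transshipment. It also allows one fare to govern several itineraries among which customers choose. Products may open and close at different times, as hotel stays do.

Our rule is based on a thought experiment that we call a *test*. Hold the bid prices at $\mu$ until time $s$. Then toss a coin and move them to $\mu+a$ or $\mu-a$ for the rest of the horizon. The *cost* of the test is the amount by which its Lagrangian bound exceeds $J^d$. Its *exposure* is the standard deviation of resource consumption after time $s$, valued at the prices $a$.

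A cheap test identifies a direction in which the firm has little room to adjust after time $s$. If demand is also volatile in that direction, revenue must be lost. Our main finding is a converse. Under the assumptions below, and up to factors that are logarithmic in the sales volume for a given network, these one-time, two-point obstructions are the only ones.

## 2. LITERATURE REVIEW

The deterministic bound and the $O(\sqrt k)$ guarantee are due to Gallego and van Ryzin (1994, 1997). For smooth pricing problems, Atar and Reiman (2012) give a policy that is optimal on the diffusion scale. Jasin (2014) obtains logarithmic loss by correcting sales rates linearly, and shows that infrequent updates lose little. Chen, Jasin and Duenyas (2016) need to adjust only a few prices. Wang and Wang (2022) prove that the gap is at least logarithmic for a smooth single-product problem with scarce stock. With finitely many fares and stationary demand, the gap is bounded if the linear program is nondegenerate (Jasin and Kumar 2012) and can be of order $\sqrt k$ otherwise (Bumpensanti and Wang 2020). Balseiro, Besbes and Pizarro (2024) unify many such sufficient conditions.

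A parallel literature measures loss against the hindsight optimum; see Arlotto and Gurvich (2019), Vera and Banerjee (2021), and Jiang, Ma and Zhang (2022). The work closest to ours in aim is Besbes, Kanoria and Kumar (2022). For one resource and stationary demand, they find a spectrum of worst-case exponents over classes of fare distributions. Chen and Wang (2025) extend the upper bounds to networks and point to uniqueness of the dual solution as the property that decides whether re-solving works. Zhang (2026) treats continuous random consumption and proves a lower bound through a two-point dilemma. Xu et al. (2026) obtain polylogarithmic regret for nonstationary problems under regularity assumptions.

To our knowledge, these results give either sufficient conditions for a rate or lower bounds for particular families. We characterize the exponent of each instance. Our results do not concern hindsight regret, and they do not separate a bounded gap from a logarithmic one.

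Several of our tools are borrowed. Martingale bid prices appear in Akan and Ata (2009). Describing a rate by a two-point modulus follows the approach of Donoho and Liu (1991) to minimax estimation. Our policy descends from Jasin's linear correction. Its coordinates are the barycentric spanners of Awerbuch and Kleinberg (2008), and its review times use determinant doubling, as in Abbasi-Yadkori, Pál and Szepesvári (2011).

## 3. OUTLINE AND OVERVIEW OF MAIN RESULTS

Section 4 states the model and defines $\omega(\delta)$, the largest exposure of a test that costs at most $\delta$. Concave revenue rates and bounded prices (Assumption 1) are used throughout. The stability condition (Assumption 2) is used in Theorems 1–3. We verify it for independent markets, for smooth strongly concave revenue on a box, and for problems without marginal products.

Sections 5 and 6 prove bounds for a problem of fixed size. Theorem 1 shows that $G\ge\delta$ when $\omega(\delta)/\delta$ exceeds a constant. Theorem 2 shows that $G\le2\delta$ when this ratio is below the reciprocal of a polylogarithmic factor. Both require $\delta$ to exceed a stated threshold.

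Section 7 lets the scale grow. Theorem 3 gives the exponent of the gap. Theorem 4, which does not need Assumption 2, says exactly when the gap has order $\sqrt k$. Section 8 contains examples. In one, re-solving loses order $\sqrt k$ although the gap is polylogarithmic. In another, one fare sold on two flights gives the exponent $2/5$. Section 9 concludes.

## 4. ASSUMPTIONS AND FORMULATIONS

### 4.1. Modeling Assumptions

The horizon is $[0,t]$ and the initial stock is $x\in\mathbb Z_+^m$. Product $j$ consumes column $A_j$ of a nonnegative integer matrix $A$ with no zero column. A prime denotes transposition, and $|\cdot|$ is the Euclidean norm.

At time $u$ the firm chooses intensities $\lambda$ from a nonempty compact convex set $\Lambda(u)\subset\mathbb R_+^n$. It earns revenue at a rate $r(\lambda,u)$ that is concave and upper semicontinuous in $\lambda$. Both $\Lambda$ and $r$ are uniformly bounded and measurable in time. If the basic offers do not have this convex form, as with discrete fares, the firm may randomize among them customer by customer, and $r$ is the concave envelope.

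**Assumption 1 (Bounded Prices).** There is a number $\bar p>0$ with the following property. If $\tilde\lambda$ is obtained from $\lambda\in\Lambda(u)$ by setting some coordinates to zero, then $\tilde\lambda\in\Lambda(u)$ and $r(\tilde\lambda,u)\ge r(\lambda,u)-\bar p\,\mathbf 1'(\lambda-\tilde\lambda)$.

This holds whenever fares are at most $\bar p$ and requests may be refused. Define
$$B=[0,\bar p]^m,\qquad P=\bar p\max_j\mathbf 1'A_j .$$
Let $V\ge3$ be any upper bound on the sales volume $\int_0^t\max_{\lambda\in\Lambda(u)}\mathbf 1'\lambda\,du$.

### 4.2. Formulation of the Stochastic Problem

A *policy* is a predictable, possibly randomized, process $\lambda(u)\in\Lambda(u)$. It is the intensity of a counting process $N(u)\in\mathbb Z_+^n$ whose coordinates never jump together. A policy is *feasible* if $AN(t)\le x$ almost surely. The value $J^*$ is the supremum of $E\int_0^tr(\lambda(u),u)\,du$ over feasible policies.

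The noise in resource consumption is the martingale
$$Y(u)=A\Big(N(u)-\int_0^u\lambda\Big).$$
For $a\in\mathbb R^m$, the predictable quadratic variation of $a'Y$ grows at the rate
$$q(a,\lambda)=\sum_j(a'A_j)^2\lambda_j .$$
By the Cauchy–Schwarz inequality, for every stopping time $\tau\le t$,
$$\bar p\,E\big[\,\|Y(t)-Y(\tau)\|_1\mid\mathcal F_\tau\big]\le P\sqrt{mV}.\tag{1}$$

A *plan* is a deterministic measurable path $\lambda(u)\in\Lambda(u)$. Its value with stock $y\in\mathbb R^m$, when shortages are charged $\bar p$ per unit, is
$$v(\lambda,y)=\int_0^tr-\bar p\,\mathbf 1'\Big(A\int_0^t\lambda-y\Big)^+=\min_{\nu\in B}\Big\{\int_0^tr+\nu'\Big(y-A\int_0^t\lambda\Big)\Big\}.\tag{2}$$
The function $v$ is jointly concave. The next lemma is the backlogging argument of Gallego and van Ryzin (1997).

**Lemma 1.** *For every policy $\lambda$, feasible or not, some feasible policy earns at least $E\,v(\lambda,x-Y(t))$.*

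**Proof.** Follow $\lambda$, but close each product that the remaining stock cannot supply. Continue to simulate the demand for closed products, so that $N$ counts both real and simulated demand. By Assumption 1, expected revenue falls by at most $\bar p$ times the expected number of simulated demands.

A simulated demand for $j$ occurs only when some resource $i$ has real stock at most $A_{ij}-1$. The quantity $x_i-(AN)_i$ is no larger than the real stock, so this demand raises $\mathbf 1'(AN-x)^+$ by at least one. The number of simulated demands is therefore at most $\mathbf 1'(AN(t)-x)^+$, and $AN(t)=A\int_0^t\lambda+Y(t)$. $\square$

### 4.3. Formulation of the Deterministic Problem

The value $J^d$ is the maximum of $\int_0^tr$ over plans with $A\int_0^t\lambda\le x$. Plans form a weakly compact convex subset of $L^2$, on which $\int_0^tr$ is concave and weakly upper semicontinuous. Maxima over plans are thus attained, and the minimax theorem of Sion (1958) lets us exchange them with minima over multipliers.

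For bid prices $\nu\ge0$, define the best margin and the margin forgone by $\lambda$:
$$h(\nu,u)=\max_{\lambda\in\Lambda(u)}\{r(\lambda,u)-\nu'A\lambda\},\qquad e(\lambda,\nu,u)=h(\nu,u)-r(\lambda,u)+\nu'A\lambda\ge0 .$$
The function $h$ is convex and uniformly Lipschitz in $\nu$.

**Lemma 2.** $J^d=\min_{\nu\in B}\{\nu'x+\int_0^th(\nu,u)\,du\}$.

**Proof.** The minimax theorem gives this formula with an infimum over $\nu\ge0$. Given $\nu\geq 0$, let $\tilde\nu_i=\min(\nu_i,\bar p)$. Take a maximizer for $\tilde\nu$ and close every product that uses a resource with $\nu_i>\bar p$. Such products have $\tilde\nu'A_j\ge\bar p$, so the margin at $\tilde\nu$ does not fall. The remaining products have the same bid price under $\nu$ and $\tilde\nu$. Hence $h(\nu,u)\ge h(\tilde\nu,u)$, and also $\nu'x\ge\tilde\nu'x$. $\square$

Fix an optimal plan $\lambda^d$ and a minimizer $\mu^*\in B$. The *loss* of a feasible policy is $J^d$ minus its expected revenue. It is nonnegative by Jensen's inequality. Applying Lemma 1 and (1) to $\lambda^d$, which gives the make-to-order policy of Gallego and van Ryzin, yields
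$$0\le G\le P\sqrt{mV}.\tag{3}$$

### 4.4. Tests and the Modulus

A *test* is a triple $T=(s,\mu,a)$ with $0\le s\le t$ and $\mu\pm a\in B$. Note that $|a'A_j|\le P/2$ for all $j$. The *cost* of $T$ and its *exposure* under $\lambda$ are
$$c(T)=\mu'x+\int_0^sh(\mu,u)\,du+\int_s^t\frac{h(\mu+a,u)+h(\mu-a,u)}2\,du-J^d,$$
$$\sigma(T,\lambda)=\Big(\int_s^tq(a,\lambda(u))\,du\Big)^{1/2}.$$
The *modulus* of the problem is
$$\omega(\delta)=\max\{\sigma(T,\lambda^d):c(T)\le\delta\},\qquad\delta\ge0.\tag{4}$$

Tests form a compact set, on which cost and exposure are continuous. By convexity of $h$, the cost is nonnegative, nonincreasing in $s$, and convex in $(\mu,a)$. Since $c(s,\mu^*,0)=0$, any test can be shrunk:
$$c\big(s,\ \beta\mu+(1-\beta)\mu^*,\ \beta a\big)\le\beta\,c(s,\mu,a),\qquad0\le\beta\le1.\tag{5}$$

For fixed $s$, exposure is the Euclidean norm of a linear image of $a$ in $\mathbb R^m$. Maximizing each coordinate separately finds the best exposure at $s$ to within a factor $\sqrt m$. This takes $m$ convex programs in $2m$ variables, whereas the dynamic program has $\prod_i(x_i+1)$ states.

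Given $\mu$ and $a$, write
$$\bar e(\lambda,u)=\tfrac12\big[e(\lambda,\mu+a,u)+e(\lambda,\mu-a,u)\big],$$
$$\Delta(\lambda,u)=e(\lambda,\mu^*,u)+\bar e(\lambda,u)+\bar e(\lambda^d(u),u).$$
Directly from the definitions, every plan satisfies
$$\int_0^tr+\mu'\Big(x-A\int_0^t\lambda\Big)=J^d+c(T)-\int_0^se(\lambda(u),\mu,u)\,du-\int_s^t\bar e(\lambda(u),u)\,du.\tag{6}$$
Taking $T=(0,\mu^*,0)$ shows that $e(\lambda^d(u),\mu^*,u)=0$ almost everywhere.

**Lemma 3.** *Let $c(T)\le\delta$. Let $\lambda$ be either a plan with $v(\lambda,x)\ge J^d-\delta$ or a feasible policy with loss at most $\delta$. Then $E\int_s^t\Delta(\lambda(u),u)\,du\le4\delta$.*

**Proof.** The left side of (6) has expectation at least $J^d-\delta$. For a plan this follows from (2), and for a policy it follows from $E\,A\int_0^t\lambda\le x$. So $E\int_s^t\bar e(\lambda(u),u)\,du\le2\delta$. The same argument with the test $(0,\mu^*,0)$ bounds the contribution of the first term of $\Delta$ by $\delta$. For $\lambda^d$, the left side of (6) is at least $J^d$, which bounds the contribution of the last term by $\delta$. $\square$

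### 4.5. The Stability Condition and Special Cases

Prices control the variance of sales as well as the mean. Our second assumption says that the firm cannot change this variance by more than a constant factor without forgoing margin.

**Assumption 2 (Stability).** There is a $K\ge1$ such that, for almost every $u$, every $\lambda\in\Lambda(u)$, and all $\mu,a$ with $\mu\pm a\in B$,
$$q(a,\lambda)\le K\big[q(a,\lambda^d(u))+P\Delta(\lambda,u)\big],\qquad q(a,\lambda^d(u))\le K\big[q(a,\lambda)+P\Delta(\lambda,u)\big].$$

**Lemma 4.** *Assumption 2 holds in each of the following cases.*

*(i) Independent markets. The products are partitioned into markets $w$. The only constraints are $\lambda\ge0$ and $\sum_{j\in w}\lambda_j\le\bar z_w(u)$, and*
$$r(\lambda,u)=\sum_wr_w\Big(\sum_{j\in w}\lambda_j,\,u\Big)-\sum_jf_j(u)\lambda_j$$
*with each $r_w$ concave and continuous. Here $K=1$.*

*(ii) Smooth cross-price effects. Each $\Lambda(u)$ is a box, on which $r(\cdot,u)$ is $\kappa_1$-strongly concave with a $\kappa_2$-Lipschitz gradient. Here $K=1+2\kappa_2/\kappa_1$.*

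*(iii) No marginal products. There is a $\kappa>0$ such that, for almost every $u$, each product $j$ is of one of two kinds. Either $\lambda_j\ge\kappa$ whenever $e(\lambda,\mu^*,u)\le\kappa$, or $e(\lambda,\mu^*,u)\ge\kappa\lambda_j$ for all $\lambda\in\Lambda(u)$.*

In case (i), the products of a market are alternative ways of supplying a sale, at costs $f_j$. With one product per market, this case contains every separable problem in our model, however degenerate.

**Proof.** Fix $u$ and drop it from the notation.

(i) Regard each $y\in[0,\bar z_w]$ as a customer who pays the marginal revenue of $r_w$ at $y$. A vector $\lambda$ serves an initial interval of these customers and assigns them products. Assign the others the zero column and zero margin. Since marginal revenue is nonincreasing, $e$ is the integral of the customers' individual forgone margins, which are nonnegative.

Suppose a customer receives column $A_j$ under $\lambda$ and column $A_l$ under $\lambda^d$. Then
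$$|(a'A_j)^2-(a'A_l)^2|\le P\,|a'(A_j-A_l)|.$$
Also, $2a'(A_j-A_l)$ is an alternating sum of this customer's four forgone margins, for the two columns at the two prices $\mu\pm a$. Integrating gives $|q(a,\lambda)-q(a,\lambda^d)|\le P\Delta$.

(ii) Let $\lambda^\pm$ be the maximizers at $\mu\pm a$, and put $g^\pm=\nabla r(\lambda^\pm)-A'(\mu\pm a)$. The optimality conditions on a box hold coordinate by coordinate. So for every $z\in\Lambda$,
$$e(z,\mu\pm a)\ge\sum_j|g_j^\pm|\,|z_j-\lambda_j^\pm|+\tfrac{\kappa_1}2|z-\lambda^\pm|^2 .$$
Taking $z=\lambda$ and $z=\lambda^d$ shows that $|\lambda^+-\lambda^-|^2$ and $|\lambda-\lambda^d|^2$ are at most $8\Delta/\kappa_1$. It also shows that $\sum_j(|g_j^+|+|g_j^-|)|\lambda_j-\lambda_j^d|\le2\Delta$. Since $2A'a=\nabla r(\lambda^+)-\nabla r(\lambda^-)-g^++g^-$,
$$|q(a,\lambda)-q(a,\lambda^d)|\le\tfrac P2\sum_j|a'A_j|\,|\lambda_j-\lambda_j^d|\le\tfrac P2\big(4\kappa_2/\kappa_1+1\big)\Delta .$$

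(iii) Let $\bar\lambda$ bound all intensities, and put $e=e(\lambda,\mu^*)$. A product of the first kind has $\lambda_j^d\ge\kappa$. Hence $\lambda_j\le(\bar\lambda/\kappa)\lambda_j^d$ and $\lambda_j^d\le(\bar\lambda/\kappa)(\lambda_j+e)$. A product of the second kind has $\lambda_j^d=0$ and $\lambda_j\le e/\kappa$. Multiply by $(a'A_j)^2\le P^2$ and sum over $j$. $\square$

## 5. A LOWER BOUND ON THE GAP

We turn a test into a bound by letting demand toss the coin. The bid prices drift toward $\mu+a$ when sales run high in direction $a$, and toward $\mu-a$ when they run low.

**Lemma 5.** *For every feasible policy $\lambda$, every test $T$ and every $\rho\ge P/2$,*
$$\text{loss of }\lambda+c(T)\ \ge\ \frac\rho4\,\Pr\{\sigma(T,\lambda)\ge\rho\}.$$

**Proof.** Let $X(u)=a'(Y(u)-Y(s))$ for $u\ge s$, and $X(u)=0$ for $u<s$. Let $\tau$ be the first time that $|X|\ge\rho$, or $t$ if there is none. Jumps of $X$ are at most $P/2$ in size, so $|X(u\wedge\tau)|\le2\rho$. Therefore
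$$M(u)=\mu+\frac{X(u\wedge\tau)}{2\rho}\,a$$
is a martingale with mean $\mu$ that stays on the segment between $\mu-a$ and $\mu+a$. In particular $M\ge0$.

By feasibility, the expected revenue is at most
$$E\Big[\int_0^tr+M(t)'(x-AN(t))\Big]=\mu'x+E\int_0^t\big[r(\lambda(u),u)-M(u)'A\lambda(u)\big]du-E\,M(t)'Y(t).$$
The integrand is at most $h(M(u),u)$. This equals $h(\mu,u)$ for $u\le s$. For $u>s$, convexity bounds its mean by $\frac12[h(\mu+a,u)+h(\mu-a,u)]$. By optional stopping, $E\,M(t)'Y(t)=E\,X(\tau)^2/(2\rho)$. Thus
$$\text{loss of }\lambda+c(T)\ge\frac{E\,X(\tau)^2}{2\rho}.$$

Let $F=\{|X(\tau)|\ge\rho\}$, so that $E\,X(\tau)^2\ge\rho^2\Pr(F)$. Outside $F$ we have $\tau=t$, so also
$$E\,X(\tau)^2=E\int_s^\tau q(a,\lambda(u))\,du\ge\rho^2\Pr\{F^c,\ \sigma(T,\lambda)\ge\rho\}.$$
Averaging these two estimates completes the proof. $\square$

**Theorem 1.** *Under Assumptions 1 and 2, if $\delta\ge P$ and $\omega(\delta)\ge17\sqrt K\,\delta$, then $G\ge\delta$.*

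**Proof.** Suppose a feasible policy $\lambda$ has loss less than $\delta$, and let $T$ attain $\omega(\delta)$. By Lemma 3 and Markov's inequality, $\int_s^t\Delta\le8\delta$ with probability at least $1/2$. On that event, Assumption 2 gives
$$\sigma(T,\lambda)^2\ge\omega(\delta)^2/K-8P\delta\ge281\delta^2 .$$
Lemma 5 with $\rho=16\delta$ shows that the loss plus $c(T)$ is at least $2\delta$. This is a contradiction. $\square$

## 6. A HEURISTIC WITH A MATCHING UPPER BOUND

We now suppose that no cheap test has a large exposure, and construct a good policy. A test involves one time and one direction, while noise arrives at all times and in all directions. We show that a small set of times and directions is enough, and that duality supplies a pair of contingency plans for each.

### 6.1. Review Times and Contingency Plans

Fix $\delta>0$ and $\eta\in(0,1]$. Let $\mathcal A(s)$ consist of all $a$ that appear in a test $(s,\mu,a)$ of cost at most $\delta$, together with the $m$ coordinate vectors multiplied by $\eta\bar p/2$. These sets are compact and increase with $s$.

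**Lemma 6.** *There are times $0=s_0<\dots<s_I=t$ with $I\le1+m\log_2(\sqrt m/\eta)$, and for each $i=1,\dots,I$ a basis $a_{i1},\dots,a_{im}\in\mathcal A(s_{i-1})$ of $\mathbb R^m$, with the following property. Let $b_{i1},\dots,b_{im}$ be the dual basis. For each $i$ and $l$ there are plans $\lambda_{il}^+$ and $\lambda_{il}^-$ that agree on $[0,s_i]$ and satisfy*
$$\tfrac12\,v\big(\lambda_{il}^+,\,x+\tfrac\delta2b_{il}\big)+\tfrac12\,v\big(\lambda_{il}^-,\,x-\tfrac\delta2b_{il}\big)\ge J^d-\delta.\tag{7}$$

**Proof.** Let $D(s)$ be the largest absolute determinant of $m$ vectors in $\mathcal A(s)$. It is nondecreasing. It is right-continuous because tests form a compact set and $c$ is continuous. To see that it is left-continuous, take a test at $s>0$ of cost at most $\delta$ and shrink it by a factor $\beta<1$ as in (5). Its cost is now below $\delta$, so $\beta a$ belongs to $\mathcal A$ at slightly earlier times. Hence $D(s-)\ge\beta^mD(s)$ for all $\beta<1$.

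Let $s_i$ be the first time that $D$ reaches $2D(s_{i-1})$, or $t$ if there is none. We have $D(0)\ge(\eta\bar p/2)^m$, and Hadamard's inequality gives $D(t)\le(\sqrt m\,\bar p/2)^m$. This proves the bound on $I$.

Choose $a_{i1},\dots,a_{im}$ to attain $D(s_{i-1})$. Fix $i$ and $l$, and write $b=b_{il}$. By Cramer's rule,
$$|a'b|\le D(s_i)/D(s_{i-1})\le2\qquad\text{for all }a\in\mathcal A(s_i).$$
A test at $s_i$ that costs more than $\delta$ can be shrunk by the factor $\delta/c(T)$. So every test $T=(s_i,\mu,a)$ satisfies
$$\tfrac\delta2|a'b|\le\max\{\delta,c(T)\}.\tag{8}$$

Now maximize the left side of (7) over pairs of plans that agree on $[0,s_i]$. Express the two values by (2), with multipliers $\mu+a$ and $\mu-a$, and apply the minimax theorem. Before $s_i$ the common intensity faces the average multiplier $\mu$. After $s_i$ the two plans are optimized separately. The maximum is therefore
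$$\min_{\mu\pm a\in B}\big\{J^d+c(s_i,\mu,a)+\tfrac\delta2a'b\big\},$$
which is at least $J^d-\delta$ by (8). $\square$

Inequality (7) says that the deterministic problem can absorb a shock of $\pm\delta b_{il}/2$ to its stock, revealed at time $s_i$, at an average cost of at most $\delta$. The two plans may depart from $\lambda^d$ before $s_i$ in order to prepare for the shock.

### 6.2. The Contingency Policy

Let $R=mI$ be the number of pairs. Choose a weight $\theta\in(0,1]$ such that $\varepsilon=\theta\delta$ is at least $2RP$. Let $\tau$ be the first time $u$ at which
$$|a_{il}'(Y(u)-Y(s_{i-1}))|\ge\frac\varepsilon{4R}$$
for some $l$ and for the $i$ with $s_{i-1}<u\le s_i$. Set $\tau=t$ if there is no such time.

**Contingency Policy.** *At each review time $s_i$, compute*
$$\xi_{il}=-\frac{2R}\varepsilon\,a_{il}'\big(Y(s_i\wedge\tau)-Y(s_{i-1}\wedge\tau)\big),\qquad l=1,\dots,m.$$
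*Price so as to generate the intensities*
$$\lambda(u)=(1-\theta)\lambda^d(u)+\frac\theta R\sum_{i,l}\Big[\frac{1+\xi_{il}}2\,\lambda_{il}^+(u)+\frac{1-\xi_{il}}2\,\lambda_{il}^-(u)\Big].\tag{9}$$
*Serve requests in order of arrival, closing products as in Lemma 1.*

Jumps of $a_{il}'Y$ are at most $P/2\le\varepsilon/(4R)$ in size. Hence $|\xi_{il}|\le1$, and (9) is a convex combination. The two plans of a pair agree until $s_i$, so $\xi_{il}$ is not needed before it is known. The policy is thus nonanticipating, and it revises its price path only at the review times.

Let $\hat\lambda$ be the average of the $2R$ plans $\lambda_{il}^\pm$, and define
$$S=\max_{i,l}\int_{s_{i-1}}^t\big[q(a_{il},\lambda^d(u))+2\theta\,q(a_{il},\hat\lambda(u))\big]du .$$

We use Bernstein's inequality for martingales (van de Geer 1995, Lemma 2.1). If a martingale $X$ starts at zero, has jumps of size at most $b$, and has predictable quadratic variation at most $S$, then
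$$\Pr\{\sup_u|X(u)|\ge y\}\le2\exp\{-y^2/(2(S+by))\}.$$

**Lemma 7.** *Under Assumption 1, the loss of the contingency policy is at most*
$$\varepsilon+2RP\sqrt{mV}\,\exp\Big\{-\frac{\varepsilon^2}{32R^2(S+P\varepsilon)}\Big\}.$$

**Proof.** For each $i$, the matrix $\sum_lb_{il}a_{il}'$ is the identity. Therefore
$$\frac\theta R\sum_{i,l}\xi_{il}\,\frac\delta2\,b_{il}=-Y(\tau).$$
On every sample path, then, $(\lambda,\,x-Y(\tau))$ is the convex combination of $(\lambda^d,x)$ and the points $(\lambda_{il}^\pm,\,x\pm\frac\delta2b_{il})$ with the weights in (9). The values of $v$ at these points are deterministic, and $E\xi_{il}=0$ by optional stopping. Concavity of $v$ and (7) give
$$E\,v(\lambda,x-Y(\tau))\ge(1-\theta)J^d+\theta(J^d-\delta)=J^d-\varepsilon .$$
By (1) and (2), replacing $Y(\tau)$ by $Y(t)$ lowers the left side by at most $P\sqrt{mV}\,\Pr\{\tau<t\}$.

From (9) we have $\lambda\le\lambda^d+2\theta\hat\lambda$ in every coordinate. So the predictable quadratic variation of $a_{il}'Y$ over $(s_{i-1},s_i]$ is at most $S$. Apply Bernstein's inequality with $y=\varepsilon/(4R)$ and $b=P/2$, and sum over the $R$ pairs to bound $\Pr\{\tau<t\}$. Lemma 1 completes the proof. $\square$

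**Theorem 2.** *Under Assumptions 1 and 2, let $H=70\sqrt K\,m^2(\ln mV)^{3/2}$. If $\delta\ge H^2P$ and $\omega(\delta)\le\delta/H$, then $G\le\delta+P$. This bound is achieved by a contingency policy with $O(m\log mV)$ reviews.*

Theorems 1 and 2 compare the same ratio $\omega(\delta)/\delta$ with two thresholds. The ratio is nonincreasing by (5), so the two theorems bracket the gap by the points where it crosses them. The number of products enters only through $K$, and does not enter at all for independent markets.

**Proof.** Take $\theta=1$ and $\eta=V^{-1/2}$, and write $L=\ln mV\ge1$. Lemma 6 gives $R\le2m^2L$, so $\varepsilon=\delta\ge2RP$. By (7) and concavity, $v(\hat\lambda,x)\ge J^d-\delta$.

If $a_{il}$ comes from a test of cost at most $\delta$, then Assumption 2 and Lemma 3 bound its integral in $S$ by $\omega(\delta)^2+2K(\omega(\delta)^2+4P\delta)$. If it is a scaled coordinate vector, the integral is at most $3\eta^2P^2V/4\le P\delta$. Hence
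$$S+P\delta\le3K\omega(\delta)^2+9KP\delta\le12K\delta^2/H^2 .$$
The fraction in the exponential of Lemma 7 is then at least $H^2/(1536Km^4L^2)\ge3L$. Since $V\ge3$, we also have $2R\sqrt{mV}\le4m^2L\sqrt{mV}\le(mV)^3$. The second term of Lemma 7 is thus at most $P$. $\square$

## 7. THE ORDER OF THE GAP

Consider the usual sequence of problems $k=1,2,\dots$, with stock $kx$, intensity sets $k\Lambda(u)$ and revenue rates $k\,r(\lambda/k,u)$. Let $G_k$ be the gap of problem $k$. Costs and $V$ are multiplied by $k$, exposures are multiplied by $\sqrt k$, and $P$ and $K$ do not change. If $\omega$ is the modulus of the first problem, the modulus of problem $k$ is
$$\omega_k(\delta)=\sqrt k\;\omega(\delta/k).\tag{10}$$

### 7.1. The Exponent

Let $\underline\gamma$ and $\bar\gamma$ be the lower and upper limits of $\ln\omega(\delta)/\ln\delta$ as $\delta\downarrow0$. The ratio is taken to be $+\infty$ when $\omega(\delta)=0$. Define
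$$\alpha(\gamma)=\frac{1-2\gamma}{2-2\gamma}\quad\text{for }0\le\gamma\le\tfrac12,\qquad\alpha(\gamma)=0\quad\text{for }\gamma>\tfrac12 .$$

**Theorem 3.** *Under Assumptions 1 and 2,*
$$\limsup_{k\to\infty}\frac{\ln(1+G_k)}{\ln k}=\alpha(\underline\gamma),\qquad\liminf_{k\to\infty}\frac{\ln(1+G_k)}{\ln k}=\alpha(\bar\gamma).$$
*If $\omega(\delta)=\Theta(\delta^\gamma)$ with $0<\gamma<1/2$, then $G_k=\Omega(k^{\alpha(\gamma)})$ and $G_k=O(k^{\alpha(\gamma)}\log^3k)$. If $\omega(\delta)=O(\sqrt\delta)$, then $G_k=O(\log^3k)$. Every upper bound is achieved by a contingency policy or by the make-to-order policy.*

Some logarithmic allowance is necessary, since smooth problems have $\omega(\delta)=O(\sqrt\delta)$ (see Example 2) and can have a logarithmic gap (Wang and Wang 2022).

**Proof.** Fix $\gamma\in(0,1/2)$ and put $\alpha=\alpha(\gamma)$, $\delta=k^\alpha$ and $z_k=k^{\alpha-1}$. Since $(1-\alpha)\gamma=1/2-\alpha$, equation (10) gives
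$$\omega_k(\delta)/\delta=\omega(z_k)/z_k^\gamma .$$
The function $\omega$ is monotone and $z_{k+1}/z_k\to1$. So the lower and upper limits of $\ln\omega(z_k)/\ln z_k$ are $\underline\gamma$ and $\bar\gamma$.

Theorem 1 now gives $G_k\ge k^\alpha$ for infinitely many $k$ if $\underline\gamma<\gamma$, and for all large $k$ if $\bar\gamma<\gamma$. Because $H=O(\log^{3/2}k)$, Theorem 2 gives $G_k\le2k^\alpha$ for all large $k$ if $\underline\gamma>\gamma$, and for infinitely many $k$ if $\bar\gamma>\gamma$. The function $\alpha(\cdot)$ is a continuous decreasing bijection of $[0,1/2]$, and $G_k=O(\sqrt k)$ by (3). Letting $\gamma$ vary proves both equalities.

For the remaining claims, apply Theorem 1 with $\delta$ a small multiple of $k^{\alpha(\gamma)}$. Apply Theorem 2 with $\delta$ a large multiple of $k^{\alpha(\gamma)}H^{1/(1-\gamma)}$, taking $\gamma=1/2$ for the last bound. $\square$

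### 7.2. When the Square-Root Rate Is Tight

The next result does not use Assumption 2. Different optimal plans may then carry different risks, and the criterion lets the firm choose among them.

**Theorem 4.** *Suppose Assumption 1 holds. If some optimal deterministic plan has zero exposure in every test of zero cost, then $G_k=o(\sqrt k)$. Otherwise $G_k=\Theta(\sqrt k)$.*

**Proof.** In the first case, take that plan as $\lambda^d$. Then $\omega(0)=0$, and $\omega(z)\to0$ as $z\downarrow0$ by compactness. Fix $\eta\in(0,1]$. In problem $k$, use the contingency policy with $\delta=k^{3/4}$ and $\theta=\sqrt\eta\,k^{-1/4}$, so that $\varepsilon=\sqrt{\eta k}$.

The number of pairs is at most $R_\eta=m+m^2\log_2(\sqrt m/\eta)$ for every $k$, so $\varepsilon\ge2RP$ when $k$ is large. Bounding $q(a,\hat\lambda)$ by $(P^2/4)\mathbf 1'\hat\lambda$ gives
$$S\le k\,\omega(k^{-1/4})^2+(\eta^2+\theta)P^2kV=(\eta^2P^2V+o(1))\,k .$$
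By Lemma 7,
$$\limsup_k\frac{G_k}{\sqrt k}\le\sqrt\eta+2R_\eta P\sqrt{mV}\,\exp\Big\{-\frac1{32R_\eta^2\,\eta P^2V}\Big\}.$$
The right side tends to zero with $\eta$.

In the second case, define for plans of the first problem
$$\Psi(\lambda)=J^d-v(\lambda,x)+\mathbf 1'\Big(A\int_0^t\lambda-x\Big)^+ .$$
Lemma 2 and (2) give $v(\lambda,x)\le J^d$. So $\Psi$ is nonnegative, weakly lower semicontinuous, and zero exactly at the optimal plans.

Consider the weakly open sets $\{\Psi>\beta\}$ and $\{\sigma(T,\cdot)>\beta\}$, where $\beta>0$ and $c(T)=0$. By hypothesis they cover the compact set of plans. A finite subcover yields one $\beta>0$ and zero-cost tests $T_1,\dots,T_f$ such that every plan with $\Psi\le\beta$ has exposure above $\beta$ in at least one of them.

Let $\lambda$ be a feasible policy for problem $k$ with loss at most $G_k+1$. Feasibility gives $\mathbf 1'(A\int_0^t\lambda-kx)^+\le\|Y(t)\|_1$. By (1) and (3), $E\,\Psi(\lambda/k)=O(k^{-1/2})$. For large $k$, then, $\Psi(\lambda/k)\le\beta$ with probability at least $1/2$. So for some $T_i$, the exposure in problem $k$ exceeds $\beta\sqrt k$ with probability at least $1/(2f)$. Lemma 5 gives $G_k+1\ge\beta\sqrt k/(8f)$, and (3) gives the matching upper bound. $\square$

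## 8. EXAMPLES

### 8.1. Example 1: Stationary Demand

Suppose $r$ and $\Lambda$ do not depend on time, and take $\lambda^d$ constant. Let $g(\nu)=\nu'x+t\,h(\nu)-J^d$ for $\nu\in B$. With $\ell=1-s/t$,
$$c(T)=(1-\ell)\,g(\mu)+\tfrac\ell2\big[g(\mu+a)+g(\mu-a)\big].$$
A test with $s<t$ has zero cost exactly when $\mu+a$ and $\mu-a$ are both optimal. By Theorem 4, $G_k=o(\sqrt k)$ if and only if some optimal plan sells only products whose bid price $\nu'A_j$ is the same for all optimal $\nu\in B$.

Let $W(\delta)$ be the diameter of $\{g\le\delta\}$ in the seminorm $\sqrt{t\,q(\cdot,\lambda^d)}$. The formula for $c$ gives
$$W(\delta)\le2\omega(\delta)\le\sup_{0<\ell\le1}\sqrt\ell\;W(2\delta/\ell).$$
So if Assumption 2 holds and $W(\delta)=\delta^{\gamma+o(1)}$, the gap has exponent $\alpha(\gamma)$. In a stationary network, the exponent is set by how sharply the dual problem determines the bid prices.

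For instance, take accept/reject control of one scarce leg, with a fare density of order $|p-\mu^*|^\beta$ near $\mu^*$. Then $g(\nu)$ has order $|\nu-\mu^*|^{2+\beta}$, so $\gamma=1/(2+\beta)$ and $\alpha=\beta/(2+2\beta)$. This is the exponent that Besbes, Kanoria and Kumar found for hindsight regret.

### 8.2. Example 2: Thin Markets

Let demand be separable, with any time dependence. Suppose each $\lambda_j^d(u)$ may be multiplied by $1+\zeta$ for $|\zeta|\le1/2$, and that this forgoes a margin of at most $\kappa\zeta^2\lambda_j^d(u)$ at the bid prices $\mu^*$. Take $\kappa\ge P$.

Choosing $\zeta_j=-(\nu-\mu^*)'A_j/(2\kappa)$ shows that $e(\lambda^d,\nu,u)\ge q(\nu-\mu^*,\lambda^d)/(4\kappa)$ for $\nu\in B$. Averaging over $\nu=\mu\pm a$ and using (6) gives $\omega(\delta)\le2\sqrt{\kappa\delta}$. Theorem 2 with $\delta=4\kappa H^2$ yields
$$G=O(\kappa\,m^4\log^3mV).$$
The bound holds however many itineraries there are and however few customers each attracts.

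### 8.3. Example 3: Time-Varying Demand and Re-solving

With time-varying demand, unique bid prices no longer ensure a gap of $o(\sqrt k)$. Take one leg with $t=x=\bar p=2$. Let a fare of 1 attract demand at rate 2 during $[0,1]$, and a fare of 2 attract demand at rate 1 afterward, in the pattern of Littlewood (1972). The bid price $\mu^*=1$ is unique. Yet the test $(1,1,1)$ has zero cost and unit exposure, so $G_k=\Theta(\sqrt k)$.

Now change the demand. During $[0,1]$, let $r=2\lambda-\lambda^2/2$ for $\lambda\in[0,2]$. During $(1,2]$, let $r=\lambda$ for $\lambda\in[0,1]$. Then $\lambda^d\equiv1$ and $\mu^*=1$. The forgone margin $e(\lambda^d,\nu,u)$ equals $(\nu-1)^2/2$ in the first period and $(\nu-1)^+$ in the second.

Consider a test of cost at most $\delta$ with $a\ge0$ and $\ell=2-s\in(0,1]$. By (6), $|\mu-1|\le\sqrt{2\delta}$ and $\mu+a-1\le2\delta/\ell$. Since $a\le1$, we get $a\le\sqrt{2\delta}+\sqrt{2\delta/\ell}$. The exposure $a\sqrt\ell$ is therefore at most $2\sqrt{2\delta}$. Moving an earlier test to $s=1$ does not raise its cost and divides its exposure by at most $\sqrt2$. Thus $\omega(\delta)\le4\sqrt\delta$, and $G_k=O(\log^3k)$.

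On this instance, the policy that continually re-solves the deterministic problem loses $\Omega(\sqrt k)$. Let $y(u)$ be its stock minus $k(2-u)$. In the first period it sells at a rate of at most $k$ whenever $y(u)\le0$. Starting from the last time that $y$ was positive, or from time zero, we find
$$y(1)\ge-1-2\sup_{u\le1}|Y(u)|.$$
By Doob's inequality, $y(1)\ge-C\sqrt k$ with probability at least $1/2$ for some constant $C$. Later sales are dominated by a Poisson variable with mean $k$. For large $k$, that variable is below $k-(C+1)\sqrt k$ with probability bounded away from zero. So $\Omega(\sqrt k)$ seats are unsold in expectation, and by (6) the loss is at least $\mu^*$ times that number.

The difficulty is that late sales can be reduced at no cost but cannot be increased. A good policy must prepare by selling ahead of the deterministic plan, and re-solving sees no reason to do so.

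### 8.4. Example 4: Customer Selection of Flights

Gallego and van Ryzin note that an airline may post one fare for a market and leave the choice of itinerary to its customers. Let there be $m\ge2$ parallel flights, so that $A$ is the identity. A fare $p\in[3/2,3]$ attracts customers at the rate $z=3-p$, and we take $\bar p=3$. A customer arriving at time $u$ asks for flight $j$ with probability $\pi_j(u)>0$ and may be refused.

Suppose $\pi$ is smooth and the capacities are $x=\int_0^t\pi$, assumed integral. Suppose also that $\pi$ and its first $m-1$ derivatives are linearly independent at $u=t$.

Maximizing $z(3-z-\nu'\pi)$ over $z$ shows that $\lambda^d=\pi$ and $\mu^*=\mathbf 1$ are optimal, and that
$$e(\lambda^d(u),\mathbf 1+a,u)\ge(a'\pi(u))^2/4\qquad\text{whenever }\mathbf 1+a\in B.$$
Equality holds if $\max_j|a_j|\le1/2$, because refusals are then useless. At the prices $\mu^*$, an offer with accepted intensities $\lambda\le z\pi$ forgoes a margin of at least $(z-1)^2+\frac12\|z\pi-\lambda\|_1$. Nearly optimal mixtures of offers therefore have intensities close to $\pi$, and Lemma 4(iii) applies.

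Put $\ell=t-s$. By (6), every test costs at least $\frac14\int_s^t(a'\pi)^2$, with equality when $\mu=\mathbf 1$ and $\max_j|a_j|\le1/2$. The Taylor polynomial of $a'\pi$ at $t$, of degree $m-1$, has a coefficient of order $|a|$. Equivalence of norms on polynomials then gives
$$\int_s^t(a'\pi)^2=\Omega(|a|^2\ell^{2m-1}).$$
This order is attained when $a$ is orthogonal to $\pi$ and its first $m-2$ derivatives at $t$. The exposure has order $|a|\sqrt\ell$, and $|a|$ is bounded. Hence $\omega(\delta)=\Theta(\delta^{1/(4m-2)})$, and Theorem 3 gives
$$G_k=\Omega\big(k^{(2m-2)/(4m-3)}\big),\qquad G_k=O\big(k^{(2m-2)/(4m-3)}\log^3k\big).$$
The exponent is $2/5$ for two flights and $4/9$ for three, although demand is linear and the deterministic price is constant. A single fare can steer several inventories because the mix of customers drifts, but it steers less effectively as the deadline approaches.

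## 9. CONCLUSIONS

The deterministic model contains the information needed to judge its own accuracy. With concave revenue rates and bounded prices, its zero-cost tests decide whether a square-root loss is unavoidable. Under the stability condition, its low-cost tests determine the exponent of the loss, and a logarithmic number of price revisions attains that exponent. The criterion also has a practical reading. A cheap test with high exposure names a time and a combination of resources for which the firm lacks flexibility.

Several questions remain. We have not optimized the powers of $m$ and $\log V$ in Theorem 2, and the constants are too large for numerical use. We do not know a formula for the exponent when Assumption 2 fails, since a correction can then create more risk than it removes. It would also be valuable to find a criterion of the same kind for regret against the hindsight optimum.
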